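\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lower bounds on the number of steps of system-independent control templates}
\author{Claude}
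\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many steps a piecewise constant control template needs in order to serve all state-affine systems that are observable at the target and have dimension $n\ge2$, dynamics of degree at most $a\ge 1$ and output of degree at most $c$ in the control. For the equally spaced staircase of Sacchelli, Brivadis, Serres and Ben Yaacov, we prove that the answer is $nc+an(n-1)/2$ up to an absolute constant factor, whatever the number of inputs and the sampling period. In particular, it is quadratic in $n$ for bilinear systems. We also show that a generic choice of values and durations does not bring the number down to $O(n)$: for large $n$, almost every input with at most a small constant times $n\log n/\log\log n$ steps fails on some bilinear system. Both lower bounds rely on a construction that builds the system from the given input.
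\end{abstract}

\section{Introduction}

When a system is not observable for all inputs, an output feedback has to avoid the inputs that hide the state. Andrieu, Brivadis, Gauthier, Sacchelli and Serres \cite{ABGSS} achieve this with a control template, an input all of whose rescalings and rotations make the system observable. They obtain templates by a genericity argument. For state-affine systems that depend polynomially on the control, Sacchelli, Brivadis, Serres and Ben Yaacov \cite{SBSB} prove a separation principle with explicit piecewise constant templates. If the state has dimension $n$, and the dynamics and the output have degrees $a$ and $c$ in the control, the size of their templates is governed by
\begin{equation}\label{E:d}
d=nc+\frac{n(n-1)}{2}\,a .
\end{equation}
In the single-input single-output case they use a staircase, for which $d+1$ equal steps suffice. With $p$ inputs they use $\binom{p+d}{p}$ steps. These templates require no knowledge of the system beyond its dimensions and degrees.

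The proofs in \cite{SBSB} show that one of the steps, taken alone, makes the system observable, and the minimality statement of \cite[Theorem 4.3]{SBSB} concerns the point sets used in that argument. One may hope for much shorter templates, because switching also reveals the state: a hidden trajectory must pass from the unobservable subspace of each step into that of the next. A single-output bilinear system has about $n^2$ parameters up to a change of coordinates, and a vanishing output imposes $n$ equations per step. This count suggests that about $n$ steps should be enough.

We prove two lower bounds, each of which refutes this prediction. The first settles the case of the staircase. Placed on a line of $\R^p$, it is a template as soon as it has $d+1$ steps, for every $p$. With a small constant times $d$ steps, it fails on some system that satisfies all the assumptions of \cite{SBSB}. Thus the dependence on $p$ can be removed, but for $n\ge2$ and $a\ge1$ both terms of \eqref{E:d} are necessary. The second bound applies to almost all choices of values and durations: in large dimension, bilinear systems alone require at least a constant times $n\log n/\log\log n$ steps. In both results the input is fixed first, and the system depends on it.

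The closest earlier work concerns universal inputs. Their existence is due to Grasselli and Isidori \cite{GI} for bilinear systems and to Sussmann \cite{Sus} for analytic systems, and Sontag and Wang \cite{SW} found smooth inputs that serve all analytic systems at once. On the negative side, Sontag, Wang and Megretski \cite{SWM} showed that neither constant inputs nor a single pulse identify generic bilinear systems. We know of no earlier lower bound growing with $n$ under observability at the target. This assumption is the main difficulty, since it leaves at most $d$ unobservable constant inputs on each line through the origin. The hidden trajectory of our first example visits a fixed proportion of that maximal number, in a prescribed order and at prescribed times.

\smallskip
{\it Notation}.
A prime indicates a transpose, $\mathrm{O}(p)$ is the orthogonal group, and $e_1=(1,0,\dots,0)\in\R^p$. For a piecewise smooth function $f$, we write $Df$ for its derivative away from the breakpoints. Functions that agree almost everywhere are identified.

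\section{Problem statement and preliminaries}

\subsection{Universal control templates}\label{sec:setting}

We work with systems
\begin{equation}\label{syst}
\dot x=A(u)x+b(u),\qquad y=C(u)x,
\end{equation}
with state $x\in\R^n$, input $u\in\R^p$ and any number of outputs, under the hypotheses of \cite{SBSB}.

\begin{assumption}\label{ass}
The matrices $A$ and $C$ are polynomial in $u$, the map $b$ is continuous, and $(C(0),A(0))$ is an observable pair. Some locally Lipschitz state feedback that vanishes at the origin makes the origin locally exponentially stable.
\end{assumption}

Let $\Sigma_p(n,a,c)$ be the class of such systems with $\deg A\le a$ and $\deg C\le c$. An input $v$ on $[0,\Delta]$ is \emph{singular} for \eqref{syst} if $\dot x=A(v)x$ has a nonzero solution with $C(v)x=0$. It is a \emph{control template} if none of the inputs $\mu\mathsf Rv$, with $\mu\ge0$ and $\mathsf R\in\mathrm O(p)$, is singular. By compactness, this agrees with the definition by Gramians in \cite{SBSB}. We call $v$ a \emph{step input} if it takes successive values $v_1,\dots,v_N$ for positive durations $\tau_1,\dots,\tau_N$.

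\begin{definition}
An input is \emph{universal} for $\Sigma_p(n,a,c)$ if it is a control template for every system of this class.
\end{definition}

\textit{Problem statement.}
Determine how small the number $N$ of steps of a universal step input can be.

\smallskip
Three reductions are used throughout. First, it suffices to build counterexamples with $p=1$, since a system may ignore all inputs but the first. Second, replacing $A$ by $A-\kappa\Id$ preserves all observability properties and makes $A(0)$ Hurwitz for large $\kappa$. With $b=0$, the zero feedback is then stabilizing, so the last part of Assumption~\ref{ass} needs no further attention. Third, an initial segment of a singular input is singular, so we may append steps to the input under study.

\subsection{Singular inputs and spaces of functions}

We shall specify the coordinates of the hidden trajectory first, and deduce the system from them. Let $w$ be a scalar step input, and let $\FF\ne0$ be a finite-dimensional space of continuous, piecewise smooth functions on $[0,\Delta]$. Put
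\[
\FF_j=\FF+w\FF+\dots+w^j\FF .
\]
If $D\FF\subset\FF_a$, then the column $x$ formed by a basis of $\FF$ solves
\begin{equation}\label{E:realization}
\dot x=A(w)x\quad\text{for some polynomial matrix $A$ with }\deg A\le a.
\end{equation}

\begin{lemma}\label{lem:real}
Let $a\ge1$. Suppose that $D\FF\subset\FF_a$ and that, after complexification,
\begin{equation}\label{E:hautus}
\FF\subset(D-z)\FF+w\FF_{a-1}\qquad\text{for all }z\in\mathbb C .
\end{equation}
Then, for every $n>\dim\FF$, the input $w$ is singular for a single-output system of $\Sigma_1(n,a,0)$.
\end{lemma}

\begin{proof}
Take $x$ and $A$ as in \eqref{E:realization}. Let the rows of $C(u)$ form a basis of the space of polynomial rows $r(u)$ of degree at most $a$ such that $r(w)x=0$. Fix $z$. By \eqref{E:hautus}, we have $x=G(\dot x-zx)+wG_1(w)x$ for complex matrices $G$ and $G_1(u)$ with $\deg G_1<a$. Hence
\[
\Id-G\big(A(u)-z\Id\big)-uG_1(u)=G_2C(u)
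\]
for a constant matrix $G_2$. Setting $u=0$ shows that no eigenvector of $A(0)$ lies in $\ker C(0)$. By the Hautus test, $(C(0),A(0))$ is observable.

By pole placement (see \cite{Son} for both facts), there is $L$ such that $A(0)+LC(0)$ has distinct real eigenvalues. Choose a row $g$ such that $gC(0)$ vanishes on none of its eigenvectors, and put $r=n-\dim\FF$. The system
\[
\dot x=\big(A(u)+LC(u)\big)x,\qquad \dot z_1=gC(u)x,\qquad \dot z_{i+1}=z_i\quad(1\le i<r),\qquad y=z_r
\]
is observable for $u=0$. For the input $w$, it has the nonzero solution $(x,0)$, whose output vanishes.
\end{proof}

\section{Number of steps of universal templates}

The staircase of \cite[Section 4.1]{SBSB}, placed on the first axis of $\R^p$, is
\begin{equation}\label{E:staircase}
v_{\Delta,N}(t)=\Big(1+\frac\Delta N\Big\lfloor\frac{N}{\Delta}t\Big\rfloor\Big)e_1,\qquad t\in[0,\Delta).
\end{equation}

\begin{theorem}\label{th:stair}
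There is an absolute constant $\gamma_1>0$ with the following property. Let $n\ge2$, $a\ge1$, $c\ge0$, $p\ge1$ and $\Delta>0$, and let $d$ be given by \eqref{E:d}.
\begin{itemize}
\item[(i)] If $N>d$, then $v_{\Delta,N}$ is universal for $\Sigma_p(n,a,c)$.
\item[(ii)] If $N\le\gamma_1d$, then $v_{\Delta,N}$ is singular for some system of $\Sigma_p(n,a,c)$. When $c=0$, this system can be taken to have a single output.
\end{itemize}
\end{theorem}

For $a=1$ and $c=0$, the system in (ii) is bilinear. The proof, given in Section~\ref{sec:stair}, yields $\gamma_1=1400^{-2}$. We have made no attempt to optimize constants.

The second theorem, proved in Section~\ref{sec:generic}, leaves the values and the durations free.

\begin{theorem}\label{th:generic}
There are absolute constants $\gamma_2>0$ and $n_0$ with the following property. Let $n\ge n_0$, $p\ge1$ and
\[
N\le\gamma_2\,\frac{n\log n}{\log\log n}.
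\]
Consider an input with $N$ steps such that the $N$ durations and the first coordinates of the $N$ values are algebraically independent over $\Q$. Then this input is singular for some single-output bilinear system of $\Sigma_p(n,1,0)$.
\end{theorem}

The independence condition holds outside a set of Lebesgue measure zero. Therefore, for $n\ge n_0$, a template that stays universal under all small errors in its values and durations has more than $\gamma_2n\log n/\log\log n$ steps.

\begin{remark}
Neither theorem restricts templates that are tailored to a known system, or whose period $\Delta$ is chosen after the system. We also do not determine the optimal order among all step inputs. For bilinear systems, there remains a gap between Theorem~\ref{th:generic} and the quadratic upper bound. For arbitrary step inputs with nonzero values, we only prove the linear bound of Remark~\ref{rem:linear}.
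\end{remark}

\section{Construction of systems with a prescribed singular input}

On the $k$th step, our hidden trajectory is a polynomial of degree five times an exponential of rate $s_k$. The rates are all different, which is what makes observability at the target possible. Such functions form a space of dimension $6N$, in which we need a much smaller subspace that satisfies Lemma~\ref{lem:real}. We define it by orthogonality to a space of polynomial expressions in the data of the input, a device modelled on Gale duality for finite sets of points (see \cite{EP}). The subspace is small when these expressions almost fill $\R^N$ and their number grows slowly with their degree.

\subsection{Filtrations}

Let $E=\R^{\Z/N\Z}$, with the cyclic shift $(\sigma\lambda)_k=\lambda_{k+1}$. Elements of $E$ are multiplied entrywise, and each is identified with the corresponding multiplication operator. Consider a scalar step input with values $w=(w_k)\in E$ and durations $\tau=(\tau_k)\in E$. Define elements of $E$ by
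\[
w^-=w,\qquad w^+_k=w_{k+1},\qquad \delta=w^+-w^-,\qquad\bar\delta_k=\delta_{k-1}.
\]
In this section, we assume that $w$ and $\delta$ have no zero entry.

\begin{definition}\label{def:filt}
An \emph{$a$-filtration of height $M$} for this input consists of $s\in E$ with pairwise distinct entries and of subspaces $\Lambda_0\subset\dots\subset\Lambda_M\subset E$ such that, with $\Lambda_i=0$ for $i<0$ and
\[
Q_i=\Lambda_i+w\Lambda_{i-6}+w^2\Lambda_{i-12}+\cdots,
\]
the following conditions hold:
\begin{itemize}
\item[(F1)] $\delta$ and $\bar\delta$ map $\Lambda_{i-1}$ into $\Lambda_i$ for all $i\le M$;
\item[(F2)] $\sigma$, $\sigma^{-1}$, $s$, $\tau^{-1}$ and $\delta^{-1}$ map $\Lambda_{i-a}$ into $\Lambda_i$ for all $i\le M$;
\item[(F3)] the sum that defines $Q_M$ is direct.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:main}
If the input admits an $a$-filtration of height $M$, with $a\ge1$, then for every $n>5\codim Q_{M-18}$ it is singular for a single-output system of $\Sigma_1(n,a,0)$.
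\end{proposition}

\subsection{Proof of Proposition~\ref{prop:main}}

After some preliminaries, we define the space $\FF$ and check the two hypotheses of Lemma~\ref{lem:real} by duality.

\smallskip
{\sc Step~0}: {\it Preliminaries.}
Say that an operator on $E$ has \emph{order} $r$ if it maps $\Lambda_{i-r}$ into $\Lambda_i$ and $Q_{i-r}$ into $Q_i$ for all $i\le M$. Orders add under composition. The operator $\delta$ has order $1$, and the operators of (F2) have order $a$. For the shifts, this follows from (F1) by expanding
\[
\sigma(w^j\lambda)=(w+\delta)^j\sigma\lambda,\qquad \sigma^{-1}(w^j\lambda)=(w-\bar\delta)^j\sigma^{-1}\lambda .
\]
Expanding $(w+\delta)^j$ and $(w^+-\delta)^j$ also gives $Q_i=\sum_j(w^+)^j\Lambda_{i-6j}$. This sum is direct by (F3) and a count of dimensions. Hence, for both signs,
\begin{equation}\label{E:split}
Q_i=\Lambda_i\oplus w^\pm Q_{i-6}\qquad(i\le M).
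\end{equation}
Suppose that $i\le M-6$ and that $q$ and $w^\pm q$ lie in $Q_i$. Write $w^\pm q=\lambda+w^\pm\tilde q$ as in \eqref{E:split}. Then $\lambda\in\Lambda_{i+6}\cap w^\pm Q_i=0$, so $q=\tilde q\in Q_{i-6}$. By induction, for either sign and $i\le M-6$,
\begin{equation}\label{E:strict}
q,\ w^\pm q,\ \dots,\ (w^\pm)^rq\in Q_i\quad\Longrightarrow\quad q\in Q_{i-6r}.
\end{equation}

\smallskip
{\sc Step~1}: {\it The space $\FF$.}
Let $T_k=\tau_1+\dots+\tau_k$, and let $S$ be the continuous function with $S(0)=0$ and slope $s_k$ on $(T_{k-1},T_k)$. Let $\EE_k$ consist of the functions that vanish outside this interval and are equal on it to $\e^{S}$ times a polynomial of degree at most $5$. Put $\EE=\bigoplus_k\EE_k$. For $f\in\EE$, define $\nu_j=(\nu_j^-,\nu_j^+)\in E^2$ by the one-sided limits
\[
(\nu_j^\pm)_k=\delta_k^{-1}\,\big(\e^{-S}D^jf\big)(T_k^\pm),
\]
where $T_N^+$ stands for $0^+$. By Hermite interpolation, $f\mapsto(\nu_0,\nu_1,\nu_2)$ is an isomorphism from $\EE$ to $E^6$. Multiplication by the input acts on each $\nu_j$ as $W=\diag(w^-,w^+)$, and $D$ maps $(\nu_0,\nu_1,\nu_2)$ to $(\nu_1,\nu_2,\nu_3)$.

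We now express $\nu_3$. The third derivative of a quintic at either end of an interval of length $\tau_k$ is a combination of its derivatives of orders $j\le2$ at both ends, with coefficients that are constant multiples of $\tau_k^{j-3}$. Moreover, $\e^{-S}D\e^{S}=D+s_k$ on the $k$th interval. With $\Pi=\diag(\Id,\sigma)$, the pair $\Pi^{-1}\delta\nu_j$ lists the values of $\e^{-S}D^jf$ at the right and left ends of each interval. Thus
\[
\nu_3=\sum_{j=0}^2\delta^{-1}\Pi H_j\Pi^{-1}\delta\,\nu_j ,
\]
where $H_j$ is a $2\times2$ matrix of polynomials of degree at most $3-j$ in $s$ and $\tau^{-1}$. For the standard pairing on $E^6$, the transpose of $D$ is therefore
\begin{equation}\label{E:transpose}
D'(\xi_0,\xi_1,\xi_2)=\big(\delta\Theta_0\xi_2,\ \ \xi_0+\delta\Theta_1\xi_2,\ \ \xi_1+\delta\Theta_2\xi_2\big),
\qquad\Theta_j=\Pi H_j'\Pi^{-1}\delta^{-1}.
\end{equation}
The entries of $\Theta_j$ have order $(6-j)a$. Hence those of $\Theta_0$, $\delta\Theta_1$ and $\delta\Theta_2$ have order $6a$. Note that $W'=W$, and that $D'$ commutes with $W$.

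Put $m=M-12$. For a pair $\xi_j=(\xi_j^-,\xi_j^+)$, we write $\xi_j\in Q_i$ when both components lie in $Q_i$. Define
\[
\KK=\big\{\xi\in E^6:\ \xi_0^-+\xi_0^+\in\delta Q_{m-6},\quad \xi_1\in Q_m,\quad \xi_2\in Q_{m-6}\big\},\qquad\FF=\KK^\perp\subset\EE .
\]
Since $\KK$ contains $((q,-q),0,0)$ for every $q\in E$, the elements of $\FF$ satisfy $\nu_0^-=\nu_0^+$ and are continuous. Furthermore,
\[
\dim\FF=3\codim Q_{m-6}+2\codim Q_m\le5\codim Q_{M-18}.
\]
Finally $\FF\ne0$, because by \eqref{E:strict} the equality $Q_m=E$ would force $Q_i=E$ for negative $i$.

\smallskip
{\sc Step~2}: {\it The inclusion $D\FF\subset\FF_a$.}
Let $\xi$ be orthogonal to $\FF_a$, so that $W^j\xi\in\KK$ for $0\le j\le a$. We must show that $D'\xi\in\KK$. By \eqref{E:strict}, we have $\xi_1\in Q_{m-6a}$ and $\xi_2\in Q_{m-6-6a}$. There are also $q,\tilde q\in Q_{m-6}$ with
\[
\xi_0^-+\xi_0^+=\delta q,\qquad w^-\xi_0^-+w^+\xi_0^+=\delta\tilde q .
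\]
Solving gives $\xi_0^+=\tilde q-w^-q$ and $\xi_0^-=w^+q-\tilde q$, so $\xi_0\in Q_m$. The pairs $\Theta_0\xi_2$, $\delta\Theta_1\xi_2$ and $\delta\Theta_2\xi_2$ lie in $Q_{m-6}$. By \eqref{E:transpose}, $D'\xi\in\KK$.

\smallskip
{\sc Step~3}: {\it Observability at the target.}
We complexify all spaces and prove \eqref{E:hautus}. Let $z\in\mathbb C$, and let $\xi$ satisfy
\[
W^j\xi\in\KK\quad(1\le j\le a),\qquad \zeta:=(D'-z)\xi\in\KK .
\]
We must show that $\xi\in\KK$. Put $\eta=W\xi$. Then $\eta_1\in Q_m$, and $\eta_2\in Q_{m-6a}$ by \eqref{E:strict}. The middle component of the identity $(D'-z)\eta=W\zeta$ gives
\[
\eta_0=W\zeta_1+z\eta_1-\delta\Theta_1\eta_2\in Q_{m+6}.
\]
By \eqref{E:split}, we can write $\eta=\lambda+W\chi$ with
\[
\lambda_0\in\Lambda_{m+6},\quad\lambda_1\in\Lambda_m,\quad\lambda_2\in\Lambda_{m-6a},\qquad
\chi_0\in Q_m,\quad\chi_1\in Q_{m-6},\quad\chi_2\in Q_{m-6-6a}.
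\]

We claim that $\lambda=0$. Put $\rho=(D'-z)\lambda$ and $\omega=\zeta-(D'-z)\chi$, so that $\rho=W\omega$. By \eqref{E:transpose}, all components of $\rho$ lie in $\Lambda_{m+6}$, and all components of $(D'-z)\chi$ lie in $Q_m$. Since $\zeta\in\KK$, it follows that $\omega_1$, $\omega_2$ and $\Omega:=\omega_0^-+\omega_0^+$ lie in $Q_m$. Then \eqref{E:split} gives $\rho_1=\rho_2=0$. From $\rho_0^\pm=w^\pm\omega_0^\pm$ we get
\[
\delta\rho_0^-=w^-\big(w^+\Omega-\rho_0^--\rho_0^+\big),\qquad
-\delta\rho_0^+=w^+\big(w^-\Omega-\rho_0^--\rho_0^+\big).
\]
The left-hand sides lie in $\Lambda_M$ and the terms in parentheses lie in $Q_{M-6}$. So $\rho_0=0$ by \eqref{E:split}, and $D'\lambda=z\lambda$. The space $\EE_k$ is invariant under $D$, whose only eigenvalue on it is $s_k$, and the input acts on it as the scalar $w_k$. As the $s_k$ are distinct, the linear form $\lambda$ vanishes on all $\EE_k$ except at most one. Hence $W\lambda=w_k\lambda$ for some $k$. Each component of $W\lambda$ then lies in $\Lambda_M\cap w^\pm Q_{M-6}=0$, which proves the claim.

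Consequently $\xi=\chi$, and only the condition on $\xi_0^-+\xi_0^+$ remains to be checked. Since $W\xi\in\KK$, there is $\tilde q\in Q_{m-6}$ with $w^-\xi_0^-+w^+\xi_0^+=\delta\tilde q$, that is,
\[
w^-(\xi_0^-+\xi_0^+)=\delta(\tilde q-\xi_0^+).
\]
Write $\tilde q-\xi_0^+=\tilde\lambda+w^-q$ with $\tilde\lambda\in\Lambda_m$ and $q\in Q_{m-6}$. Then $w^-(\xi_0^-+\xi_0^+-\delta q)=\delta\tilde\lambda$ lies in $w^-Q_m\cap\Lambda_{m+6}=0$. Thus $\xi_0^-+\xi_0^+=\delta q$ and $\xi\in\KK$. Lemma~\ref{lem:real} concludes the proof. \qed

\begin{remark}\label{rem:linear}
The zero subspaces always form a filtration. After merging equal neighbouring values and appending one step with a new value, we find that every scalar input with $N$ steps and nonzero values is singular for a bilinear system of $\Sigma_1(n,1,0)$ as soon as $n>5(N+1)$. The same holds for every $p$: apply to the input a linear form that vanishes on none of its values.
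\end{remark}

\section{The staircase}\label{sec:stair}

In this section, $h>0$ is arbitrary and $w$ is the scalar input with $w_k=1+(k-1)h$ and $\tau_k=h$ for $1\le k\le N$. The choice $h=\Delta/N$ gives \eqref{E:staircase}. We treat the two terms of $d$ separately.

\subsection{Degree of the dynamics}

\begin{proposition}\label{prop:a}
If $a\ge1$ and $n\ge400\sqrt{N/a}+700$, then $w$ is singular for a single-output system of $\Sigma_1(n,a,0)$.
\end{proposition}

\begin{proof}
For $N\le2$, use Remark~\ref{rem:linear}. Assume that $N\ge3$. Define the nondecreasing function
\[
\varphi(i)=\sum_{0\le j\le i/6}\Big(5\Big\lfloor\frac{i-6j}{a}\Big\rfloor+1\Big).
\]
Let $M\ge0$ be the largest integer such that
\begin{equation}\label{E:choiceM}
\varphi(M)+2\lfloor M/a\rfloor+2\le N,
\end{equation}
and put $\ell=\lfloor M/a\rfloor$. We take $s_k=\beta^k$ for $1\le k\le N$, where $\beta>1$ will be large.

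For $0\le l\le\ell$, let $Z_l$ be the set of integers within distance $\ell-l$ of $\{0,1,N,N+1\}$. It consists of two disjoint intervals of $2(\ell-l+1)$ integers each. Define
\[
V_l=\big\{P(s):\ P\in\R[X],\ \deg P\le4\ell+4+l,\ P(\beta^k)=0\text{ for all }k\in Z_l\big\},\qquad \Lambda_i=V_{\lfloor i/a\rfloor}.
\]
The space $V_l$ is spanned by the sequences $s^r\pi_l(s)$ with $0\le r\le5l$, where $\pi_l(X)=\prod_{k\in Z_l}(X-\beta^k)$.

Elements of $V_l$ vanish at the indices $1$ and $N$, so $\delta^{\pm1}$, $\bar\delta$ and $\tau^{-1}$ act on $V_l$ as scalars. Both $V_{l-1}$ and $sV_{l-1}$ are contained in $V_l$. Since $P$ vanishes at $\beta^0$, $\beta^1$, $\beta^N$ and $\beta^{N+1}$, the cyclic shifts satisfy $\sigma^{\pm1}(P(s))=P(\beta^{\pm1}s)$. As $Z_l\pm1\subset Z_{l-1}$, they map $V_{l-1}$ into $V_l$. This proves (F1) and (F2).

For (F3), we show that the $\varphi(M)$ sequences
\[
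w^js^r\pi_l(s),\qquad 0\le j\le M/6,\quad l=\lfloor(M-6j)/a\rfloor,\quad0\le r\le5l,
\]
are linearly independent for large $\beta$. Take them as the columns of a matrix, and keep the rows $\ell+2\le k\le\ell+1+\varphi(M)$. By \eqref{E:choiceM}, these indices lie strictly between the two intervals of every $Z_l$. Hence, as $\beta\to\infty$, the number $\pi_l(\beta^k)$ equals $\beta^{2(\ell-l+1)k}(1+o(1))$ times a nonzero factor independent of $k$. After rescaling the columns, the entries are
\[
w_k^{\,j}\,\beta^{ik}\,(1+o(1)),\qquad i=r+2(\ell-l+1),
\]
and different columns have different pairs $(i,j)$. Expand the determinant. By the rearrangement inequality, the highest power of $\beta$ comes exactly from the bijections between rows and columns for which $i$ is a nondecreasing function of $k$. Its coefficient is, up to sign and up to $o(1)$, a product of generalized Vandermonde determinants $\det(w_k^{\,j})$, one for each value of $i$. These are nonzero by Descartes' rule of signs, because the $w_k$ are positive and distinct. So (F3) holds for large $\beta$, and $\dim Q_i=\varphi(i)$ for $i=M,M-6,M-12,\dots$

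It remains to estimate the codimension. Put $\bar\ell=\lfloor(M+6)/a\rfloor$. By maximality of $M$, we have $N<\varphi(M+6)+2\bar\ell+2$. Also $\varphi(i)-\varphi(i-6)\le5\bar\ell+1$ for $i\le M+6$. Therefore
\[
\codim Q_{M-18}<4(5\bar\ell+1)+2\bar\ell+2=22\bar\ell+6 .
\]
On the other hand, $N\ge\varphi(M)\ge\sum_{0\le j\le M/6}(M-6j)/a\ge M^2/(12a)$, so $\bar\ell\le\sqrt{12N/a}+6$. It follows that $5\codim Q_{M-18}<400\sqrt{N/a}+700$, and Proposition~\ref{prop:main} applies.
\end{proof}

\begin{remark}
Proposition~\ref{prop:a} remains true for a dense set of durations $(\tau_1,\dots,\tau_N)$. To see this, fix $\vartheta>0$ and replace the quintics in Step~1 by the span of $\cos(j\vartheta t)$ and $\sin(j\vartheta t)$ for $j=1,2,3$. An element of this span with triple zeros at $0$ and at a small $\varepsilon>0$ is a multiple of $\sin^3(\vartheta t/2)\sin^3(\vartheta(t-\varepsilon)/2)$. It has zero mean, so it vanishes. Hermite interpolation is therefore possible, with the same coefficients, for all durations in $\varepsilon+(2\pi/\vartheta)\mathbb N$. For such durations, $H_j$ is a polynomial of degree at most $3-j$ in $s$ alone, so $\tau^{-1}$ can be dropped from (F2). The eigenvalues of $D$ on $\EE_k$ have real part $s_k$, and the rest of the proof is unchanged. Letting $\vartheta\to\infty$ gives density.
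\end{remark}

\subsection{Degree of the output}

\begin{proposition}\label{prop:c}
If $c\ge2$ and $n\ge6\lceil N/(c-1)\rceil$, then $w$ is singular for a system of $\Sigma_1(n,1,c)$.
\end{proposition}

\begin{proof}
Put $r=\lceil N/(c-1)\rceil$, and extend $w$ to $\R$ by $w(t)=1+h\lfloor t/h\rfloor$. Let $\PP$ be the space of $rh$-periodic functions that are polynomials of degree at most $3$ between consecutive points of $h\Z$. Let $\PP^1$ be the subspace of those of class $C^1$. These spaces have dimensions $4r$ and $2r$, and an element of $\PP^1$ can take arbitrary $rh$-periodic values on $h\Z$. Let $\FF$ consist of the restrictions to $[0,Nh]$ of the continuous functions in $\PP+w\PP^1$. Then $0<\dim\FF\le n$.

Given $g\in\PP$, choose $g_1\in\PP^1$ such that $hg_1$ equals the jump of $g$ at each point of $h\Z$. Then $g-wg_1$ is continuous, so the restriction of $g=(g-wg_1)+wg_1$ lies in $\FF_1$. Next, for any $g\in\PP$ and $g_1\in\PP^1$, we have $D(g+wg_1)=Dg+wDg_1$, where $Dg\in\PP$ and $Dg_1$ is a continuous element of $\PP$. Hence $D\FF\subset\FF_1$, and \eqref{E:realization} holds with $a=1$.

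Each residue class modulo $r$ contains at most $c-1$ of the $N$ steps. By Lagrange interpolation in the values of $w$, every function that is cubic on each step lies in the restriction of $\sum_{j\le c-2}w^j\PP$, hence in $\FF_{c-1}$. This applies to the entries of $x/w$. So $x=wG(w)x$ with $\deg G\le c-1$. The output matrix $C(u)=\Id-uG(u)$ satisfies $C(w)x=0$ and $C(0)=\Id$. To reach dimension $n$, add constant states that are measured directly.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stair}}

Part (i) is the argument of \cite[Theorem 4.1]{SBSB}, applied on a line. Go through the rows of the matrices $C(0)A(0)^j$, for $j=0,1,\dots$, and keep each row that is independent of those already kept. Every $j$ contributes a row until the rank reaches $n$, so the $i$th row kept has $j\le i-1$. The corresponding minor $P(u)$ of the Kalman matrix has degree at most $d$, and $P(0)\ne0$. For any $\mu$ and $\mathsf R$, the polynomial $r\mapsto P(r\mu\mathsf Re_1)$ is thus nonzero and has at most $d$ roots. If $N>d$, some $w_k$ is not a root, and the system is observable on the $k$th step.

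For part (ii), let $\gamma_1=1400^{-2}$ and $N\le\gamma_1d$. Suppose first that $c\le an/2$. Then $d\le an^2$, so $\sqrt{N/a}\le n/1400$. If $n\ge1400$, Proposition~\ref{prop:a} applies. Otherwise $N\le a$, and we take the system
\[
\dot x_1=0,\qquad\dot x_2=x_1\prod_{k=1}^N(u-w_k),\qquad\dot x_{i+1}=x_i\quad(2\le i<n),\qquad y=x_n .
\]
It is observable for $u=0$, and the constant solution $(1,0,\dots,0)$ is hidden for the input $w$. In both cases there is a single output.

Suppose now that $c>an/2$. Then $c\ge2$ and $d\le2nc$, so $N\le nc/24$. If $n\ge12$, then $6\lceil N/(c-1)\rceil\le n/2+6\le n$, and Proposition~\ref{prop:c} applies. Otherwise $N\le c$, and we take $A=0$ and $C(u)=\prod_k(u-w_k)\Id$. \qed

\section{Generic step inputs}\label{sec:generic}

We now prove Theorem~\ref{th:generic}. For a generic input, $\delta$ and $\tau$ no longer act as scalars. Together with $s$ and the shift, they behave like the generators of the wreath product $\Z^3\wr\Z$. Our filtration is built from the standard F{\o}lner sets of this group, whose size is the source of the factor $\log n/\log\log n$ (see \cite{Ers} for the F{\o}lner functions of wreath products). Condition (F3) comes from the following lemma.

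\begin{lemma}\label{lem:window}
Let $X_1,X_2,\dots$ be disjoint tuples of indeterminates of the same size. Let $F$ be a row of $r$ rational functions of $X_1,\dots,X_L$ that have rational coefficients and are linearly independent over $\Q$. Put $F_k=F(X_k,\dots,X_{k+L-1})$. Then $\det(F_1,\dots,F_r)\ne0$.
\end{lemma}

\begin{proof}
By linear independence, the values of $F$ at some $r$ rational points are independent rows. Since $F_1,F_{1+L},\dots,F_{1+(r-1)L}$ involve disjoint variables, they have rank $r$ over $\Q(X_1,X_2,\dots)$. If the determinant vanished, some $F_k$ with $k\le r$ would lie in the span of $F_1,\dots,F_{k-1}$. Applying the substitution $X_i\mapsto X_{i+1}$ repeatedly, we would find that every row lies in this span, whose dimension is less than $r$. This is a contradiction.
\end{proof}

Let $w$ be a scalar input with $N$ steps whose values and durations are algebraically independent over $\Q$. In particular, $w$ and $\delta$ have no zero entry. We first assume that $N$ is large, and put
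\[
M=\Big\lfloor\frac{\log N}{50\log\log N}\Big\rfloor,\qquad
\psi_i=(2M+2i+1)(2M^2+2i+1)^{12M+3},\qquad
\Psi=\sum_{0\le j\le M/6}\psi_{M-6j}.
\]
Since $\log\Psi=(24+o(1))M\log M$, we have for large $N$
\begin{equation}\label{E:psi}
\frac M6\,\psi_0\le\Psi\le\sqrt N,\qquad\frac{\psi_M}{\psi_0}\le2\Big(1+\frac1M\Big)^{15M}\le2\e^{15}.
\end{equation}

\smallskip
{\sc Step~1}: {\it The filtration.}
Let $J=\lfloor(N-8M-1)/\Psi\rfloor$. Choose $s,\phi^1,\dots,\phi^J\in E$ so that their entries, together with those of $w$ and $\tau$, are algebraically independent. For $0\le i\le M$, let $\Lambda_i$ be spanned by the $J\psi_i$ sequences
\begin{equation}\label{E:monomials}
k\longmapsto\phi^{g}_{k+l}\prod_{|r|\le2M}\delta_{k+l+r}^{\alpha_{r,1}}\;\tau_{k+l+r}^{\alpha_{r,2}}\;s_{k+l+r}^{\alpha_{r,3}},
\end{equation}
where $1\le g\le J$, $|l|\le M+i$, and all exponents are integers of absolute value at most $M^2+i$. Indices are taken modulo $N$.

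Consider a generator of $\Lambda_{i-1}$ with $i\le M$, so that $|l|\le2M-1$. The shifts change $l$ by one. Multiplication by $\delta^{\pm1}$, $\tau^{-1}$ or $s$ changes by one an exponent with $r=-l$, and multiplication by $\bar\delta$ changes by one an exponent with $r=-l-1$. In each case we obtain a generator of $\Lambda_i$. So (F1) and (F2) hold with $a=1$.

\smallskip
{\sc Step~2}: {\it Directness.}
The space $Q_M$ is spanned by the $J\Psi$ products of $w^j$ with a generator \eqref{E:monomials} of $\Lambda_{M-6j}$. For $4M+1\le k\le N-4M-1$, their $k$th entries are fixed rational functions of the tuples
\[
X_i=(w_i,\tau_i,s_i,\phi_i^1,\dots,\phi_i^J),\qquad k-4M\le i\le k+4M+1,
\]
and no index wraps around. Replace the variables $w_i$ of this window by $w_k$ and $\delta_{k-4M},\dots,\delta_{k+4M}$, which is an invertible linear change. The functions become pairwise distinct Laurent monomials, so they are linearly independent. There are $N-8M-1\ge J\Psi$ consecutive admissible indices $k$. The determinant of Lemma~\ref{lem:window} is a nonzero rational function over $\Q$, so it does not vanish at our algebraically independent data. Hence the $J\Psi$ sequences are linearly independent, which gives (F3) and $\dim Q_M=J\Psi$.

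\smallskip
{\sc Step~3}: {\it Dimension of the system.}
By the choice of $J$ and by \eqref{E:psi},
\[
\codim Q_{M-18}\le N-J\Psi+3J\psi_M\le8M+1+\sqrt N+36\e^{15}\frac NM .
\]
By Proposition~\ref{prop:main}, there is an absolute constant $K$ such that, for all large $N$ and all $n\ge KN\log\log N/\log N$, the input $w$ is singular for a single-output bilinear system of $\Sigma_1(n,1,0)$.

Take $\gamma_2=1/(2K)$. For large $n$, the integer $N=\lfloor\gamma_2n\log n/\log\log n\rfloor$ meets both conditions. An input with fewer steps can be prolonged to this length while keeping its values and durations algebraically independent. This completes the proof of Theorem~\ref{th:generic}. \qed

\begin{thebibliography}{9}

\bibitem{ABGSS}
V.~Andrieu, L.~Brivadis, J.-P. Gauthier, L.~Sacchelli, and U.~Serres.
Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback.
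arXiv:2401.07587, 2024.

\bibitem{EP}
D.~Eisenbud and S.~Popescu.
The projective geometry of the Gale transform.
{\em J. Algebra}, 230:127--173, 2000.

\bibitem{Ers}
A.~Erschler.
On isoperimetric profiles of finitely generated groups.
{\em Geom. Dedicata}, 100:157--171, 2003.

\bibitem{GI}
O.~M. Grasselli and A.~Isidori.
Deterministic state reconstruction and reachability of bilinear control processes.
In {\em Proc. Joint Automatic Control Conference}, San Francisco, 1977.

\bibitem{SBSB}
L.~Sacchelli, L.~Brivadis, U.~Serres, and I.~Ben~Yaacov.
Output feedback stabilization of polynomial state-affine control systems using control templates.
arXiv:2403.01869, 2024.

\bibitem{Son}
E.~D. Sontag.
{\em Mathematical Control Theory}.
Springer, second edition, 1998.

\bibitem{SW}
E.~D. Sontag and Y.~Wang.
Uniformly universal inputs.
In {\em Analysis and Design of Nonlinear Control Systems}. Springer, 2008.

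\bibitem{SWM}
E.~D. Sontag, Y.~Wang, and A.~Megretski.
Input classes for identifiability of bilinear systems.
{\em IEEE Trans. Automat. Control}, 54(2):195--207, 2009.

\bibitem{Sus}
H.~J. Sussmann.
Single-input observability of continuous-time systems.
{\em Math. Systems Theory}, 12:371--393, 1979.

\end{thebibliography}
\end{document}
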